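# A Short Proof of the Worst-Case Ratios for the Traveling Salesman Problem with Drone

Claude

*Autonomous unpublished manuscript*

## Abstract

In the traveling salesman problem with drone, a truck serves customers together with a drone that carries one parcel at a time. Suppose that the truck can reach every customer, that its travel times form a symmetric metric, and that the drone is at most α times as fast on every edge. Agatz, Bouman and Schmidt proved that an optimal truck-only tour is then a (1+α)-approximation, and that the minimum spanning tree heuristic is a (2+α)-approximation. We prove both results, for every α > 0, in one paragraph. The proof rests on one observation: either the outbound legs or the return legs of the drone take at most half of the total time, and either family connects all drone customers to the truck route.

## 1 Introduction

A delivery truck that carries a drone can serve two customers at once. A planner will want to know how much time this can save, or equivalently, how much is lost by planning for the truck alone.

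Agatz et al. [2016] answer this question for the traveling salesman problem with drone (TSP-D), with metric truck travel times and a drone that is at most α times as fast as the truck. Their main theoretical results are two guarantees. An optimal traveling salesman (TSP) tour takes at most 1+α times as long as an optimal TSP-D solution (their Theorem 4.1). The tour of the minimum spanning tree (MST) heuristic takes at most 2+α times as long (their Theorem 4.2).

The contribution of this note is a single short proof of both guarantees, which also gives the spanning tree lower bound of their Lemma 4.2. It needs no auxiliary lemma and no optimization step, and it treats fast and slow drones alike. The guarantees themselves are not new.

Section 2 reviews earlier work and Section 3 sets out the model. Section 4 gives the proof, compares it with earlier arguments, and shows that the constants are best possible. Section 5 concludes.

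## 2 Related Literature

Combined truck and drone routing was introduced by Murray and Chu [2015] and by Agatz et al. [2016]. The latter prove their guarantees by attaching every drone customer to the nearest node of the truck route. We keep their idea of attaching drone customers by single edges, but choose the edges and bound their cost differently.

Wang et al. [2017] obtain the ratio 1+mα for a truck with m drones. The idea we associate with their paper is to merge the routes of all vehicles into one closed walk. We discuss its reach in Section 4.2.

Othman et al. [2017] give a min{3/2+α, 1+√N}-approximation for N customers. We cite their report for this statement only and make no comparison with its proofs.

Morandi et al. [2022, Proposition 4.3] replace a drone flight by a round trip along its shorter leg, in order to show that the truck need not traverse an arc twice. This is the closest precedent we know for our choice of edges. We make one such choice for all flights together.

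## 3 Problem Definition

Let $G=(V,E)$ be the complete graph on a depot $v_0$ and the customers. Each edge $e$ has a driving time $c(e)\ge 0$ and a flying time $c^d(e)\ge 0$, the same in both directions, and $c$ satisfies the triangle inequality. We fix $\alpha>0$ such that

$$c(e)\le \alpha\, c^d(e)\qquad\text{for all } e\in E .$$

This includes the value $\alpha=\max_e c(e)/c^d(e)$ used by Agatz et al. The drone may be slower than the truck on some or all edges. The cost of a walk or a family of edges is the sum over its edges, counted with multiplicity.

A *solution* has a truck route $\mathcal R$, which is a closed walk from $v_0$. The route is divided into consecutive pieces called *operations*. A piece may be a single node at which the truck waits. During an operation the drone either stays on the truck or makes one *flight*, which has two legs:

- the *outbound leg*, from the first node of the operation to a customer;
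- the *return leg*, from that customer to the last node of the operation.

Every customer must lie on $\mathcal R$ or be served by a flight. An operation lasts for the larger of its driving time and its flying time, where the flying time is zero if there is no flight. The *duration* $t$ of the solution is the sum over its operations. In particular, the truck drives for at most $t$, and the drone flies for at most $t$.

Flights may be further restricted, for example by a maximum range or by customers who require the truck. Such restrictions do not affect our argument, which applies to every solution.

We write $t^*$ for the optimal duration, $\mathcal R_{TSP}$ for an optimal truck-only tour, and $T$ for a minimum spanning tree with respect to $c$. By the triangle inequality, skipping repeated nodes turns a closed walk through all nodes into a tour of no greater cost. The *MST heuristic* [Rosenkrantz et al., 1977] does this to a depth-first walk of $T$. That walk uses every edge of $T$ twice, so the resulting tour satisfies $c(\mathcal R_{MST})\le 2c(T)$.

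## 4 Theoretical Insights

### 4.1 Bounding the cost of truck-only delivery

A flight connects its customer to the truck route twice, whereas one connection is enough. We may therefore discard all outbound legs or all return legs.

**Theorem 4.1** (Agatz et al. [2016]). *In the model of Section 3, every solution of duration $t$ satisfies*

$$c(\mathcal R_{TSP})\le(1+\alpha)\,t\qquad\text{and}\qquad c(\mathcal R_{MST})\le 2c(T)\le(2+\alpha)\,t .$$

*In particular, $\mathcal R_{TSP}$ is a $(1+\alpha)$-approximation and $\mathcal R_{MST}$ is a $(2+\alpha)$-approximation for the TSP-D.*

*Proof.* The outbound legs and the return legs together have flying time at most $t$. One of these two families, call it $L$, therefore has flying time at most $t/2$, so $c(L)\le \alpha t/2$. Every customer not on $\mathcal R$ is joined to a node of $\mathcal R$ by an edge of $L$. Hence the truck visits all customers if it follows $\mathcal R$ and drives out and back along each edge of $L$, which gives

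$$c(\mathcal R_{TSP})\le c(\mathcal R)+2c(L)\le t+\alpha t .$$

For the same reason the edges of $\mathcal R$ and $L$ connect all nodes, so they contain a spanning tree, which gives

$$c(T)\le c(\mathcal R)+c(L)\le t+\alpha t/2 . \qquad\square$$

Two later results follow at once. First, the algorithm of Christofides [1976] returns a tour of cost at most $c(T)+\tfrac12 c(\mathcal R_{TSP})$. By the two inequalities in the proof, this is at most $(3/2+\alpha)\,t^*$, the first of the two ratios of Othman et al. [2017].

Second, suppose that the truck carries $m$ such drones, each making one-customer flights between nodes of $\mathcal R$. Their total flying time is at most $mt$, so the same proof applies with $c(L)\le m\alpha t/2$. It gives the ratio $1+m\alpha$ of Wang et al. [2017] for $\mathcal R_{TSP}$, and $2+m\alpha$ for $\mathcal R_{MST}$.

### 4.2 Comparison with earlier proofs

Agatz et al. [2016] first treat a drone that is never slower than the truck, and give the proof for arbitrary speeds in an appendix. Each version has three stages:

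1. A lemma bounds the length of the drone's path from below by twice the sum of the distances from the drone customers to their nearest route nodes (their Lemmas 4.1 and 8.1).
2. A tour and a tree are built from these nearest-node edges. Each is used to bound $t^*$ from below by a maximum of two terms, which depend on an unknown division of the cost between truck and drone.
3. Each maximum is minimized over that unknown.

The proof above keeps only the tour and the tree. The first stage disappears because $L$ consists of edges that the drone actually flies, so its cost can be read off the solution. The maxima and their minimization disappear because $c(\mathcal R)$ and $c(L)$ are bounded separately and added. Edges on which the drone rides on the truck are never charged to the drone, so slow drones need no extra care.

Merging the routes also gives a very short argument: the truck drives its own route and then the entire route of the drone. The second lap, however, includes the edges on which the drone was carried. Its cost is bounded by $\max\{1,\alpha\}\,t$, so this proves the ratio $1+\alpha$ only for $\alpha\ge1$. For the MST heuristic it then gives $2+2\alpha$ instead of $2+\alpha$. Discarding half of the legs removes both limitations.

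### 4.3 Tightness of the bounds

Neither constant can be lowered. The following example combines the standard bad instance for the MST heuristic [Vazirani, 2001, Chapter 3] with the remote customer that Agatz et al. use to show that $1+\alpha$ is attained. It is not needed for Theorem 4.1.

**Observation 4.1.** *For every $\alpha>0$ and $n\ge4$ there is an instance with $c^d=c/\alpha$ in which $c(\mathcal R_{TSP})=(1+\alpha)\,t^*$ and, for a suitable minimum spanning tree and depth-first order,*

$$c(\mathcal R_{MST})=\Big(2+\alpha-\frac{2}{n+1}\Big)\,t^* .$$

*Proof.* Take customers $v_1,\dots,v_n,z$ and let $\rho=\alpha(n+1)/2$. For $1\le i,j\le n$ set

$$c(v_0,v_i)=1,\qquad c(v_i,v_j)=\min\{|i-j|,2\},\qquad c(z,v_0)=\rho,\qquad c(z,v_i)=\rho+1 .$$

This is a metric, since the distances between distinct nodes other than $z$ are 1 or 2, and all distances to $z$ are measured through $v_0$.

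The truck can drive $v_0,v_1,\dots,v_n,v_0$ while the drone flies $v_0,z,v_0$, so $t^*\le n+1$. Every truck-only tour has two edges at $z$, of total cost at least $2\rho+1$, and $n$ other edges of cost at least 1 each. Thus $c(\mathcal R_{TSP})\ge(1+\alpha)(n+1)$. Theorem 4.1 now forces $t^*=n+1$ and $c(\mathcal R_{TSP})=(1+\alpha)\,t^*$.

The star centered at $v_0$ is a minimum spanning tree, because in any spanning tree rooted at $v_0$ the parent edge of each $v_i$ costs at least 1 and that of $z$ costs at least $\rho$. Visit its leaves in the order $z,v_2,v_4,\dots,v_1,v_3,\dots$. Since $n\ge4$, successive indices differ by at least 2, and the tour costs

$$\rho+(\rho+1)+2(n-1)+1=(2+\alpha)(n+1)-2 . \qquad\square$$

## 5 Conclusions

Both worst-case ratios come from one subgraph of a TSP-D solution: the truck route, of cost at most $t$, together with one leg of each flight, of total cost at most $\alpha t/2$. Traversing only the legs twice gives $1+\alpha$, and traversing everything twice gives $2+\alpha$. The argument relies on symmetric driving times and on one customer per flight. Models without these properties need a separate analysis.
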